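# Goodness-of-Fit under a Log-Sobolev Inequality Is Subexponential, but Not with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein discrepancies (KSDs) can be estimated at the minimax rate $n^{-1/2}$ in every dimension $d$. We ask whether this accuracy suffices to decide goodness-of-fit for laws with a Lipschitz score and a log-Sobolev inequality, the standard setting for Langevin methods beyond log-concavity. Our first result is negative and holds for every kernel: the class contains a law almost singular to the Gaussian whose KSD stays below the estimation error until $n=e^{\Omega(d)}$. Our second result shows that the problem itself is easier. The whole class can be tested, and even learned, to total variation $\varepsilon$ from $d^{O(\sqrt d/\varepsilon)}$ samples, with no convexity assumption. A matching lower bound shows that the minimax sample complexity is $d^{\Theta(\sqrt d/\varepsilon)}$ for $d^{-1/4}\le\varepsilon\le1/4$.

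## 1 INTRODUCTION

A kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) compares a sample with a target known through its score. Cribeiro-Ramallo et al. (2025) proved that KSD cannot be estimated faster than $n^{-1/2}$. They also suggested that the difficulty may grow exponentially with the dimension $d$. Gogolashvili (2026) then identified the sharp scale of the risk and showed that the U-statistic attains it.

These results leave the role of the dimension unresolved. For a Gaussian kernel of fixed bandwidth, the constants in both papers *decrease* exponentially with $d$, but so does the KSD between two fixed Gaussians. What matters for goodness-of-fit (GoF) is the size of the KSD relative to its estimation error. Two questions follow. Can a good kernel avoid an exponential sample size? If not, can any other method?

The questions require assumptions on the alternatives. We use the two that guarantee rapid convergence of Langevin algorithms (Vempala and Wibisono, 2019): a Lipschitz score and a log-Sobolev inequality (LSI). They exclude the familiar failures of KSD, which come from mass dispersing to infinity (Gorham and Mackey, 2017) or from isolated modes (Wenliang and Kanagawa, 2020). In parametric models, isoperimetry of this kind is known to make score matching statistically efficient (Koehler et al., 2023). We make the following **contributions**.

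(i) We prove that every KSD needs $e^{\Omega(d)}$ samples on this class, already for the Gaussian target. The base kernel and the Stein operator are arbitrary.

(ii) We prove that $d^{O(\sqrt d/\varepsilon)}$ samples suffice for testing and for density estimation over the whole class, and that this is optimal.

**Related work.** Ramdas et al. (2015) studied the loss of power of particular kernels in high dimension. Hagrass et al. (2026) showed that the plain KSD test can be suboptimal and repaired it by spectral regularization. No change of kernel removes the obstruction in (i).

The exponent $\sqrt d$ appears in learning convex sets under the Gaussian measure (Klivans et al., 2008). The work closest to (ii) relies on polynomial approximation. Bizeul and Klartag (2025) used it for regression under log-concave designs, and Bizeul (2026) proved the Gaussian approximation rate for strongly log-concave measures. The preprint arXiv:2612.27425 uses that rate in separating distribution learning from score learning. We claim no priority for the strongly log-concave case of (ii), which includes the lower bound. The new part of (ii) is the removal of convexity. It needs a different method, since the construction behind (i) defeats moments up to order $cd$.

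Section 2 fixes notation. Sections 3 and 4 recall KSD and minimax testing. Section 5 states the results and Section 6 sketches the proofs, which are given in full in the appendices.

## 2 NOTATIONS

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. Bounds on derivatives of maps refer to multilinear operator norms $\|\cdot\|$. We write $P(f)=\int f\,dP$, and $P^n$ is the $n$-fold product. Total variation, Kullback–Leibler divergence and the quadratic Wasserstein distance are $\mathrm{TV}\in[0,1]$, $\mathrm{KL}$ and $W_2$. A law $P$ satisfies $\mathrm{LSI}(A)$ if
$$\mathrm{Ent}_P(f)\le\frac A2\int\frac{|\nabla f|^2}{f}\,dP\qquad\text{for all smooth }f>0 .$$
The density of $\mathcal N(0,\tau I)$ is $\gamma_\tau$, and $Q_\tau=Q*\gamma_\tau$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, $n$, $\varepsilon$ or the kernel.

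## 3 KERNEL STEIN DISCREPANCY

Let $P_0$ be the target. A Stein feature map is a Hilbert-space-valued function $\xi$ with $P_0(\xi)=0$. In the Langevin case with base kernel $k$, it is $\xi(x)=k(\cdot,x)\nabla\log p_0(x)+\nabla_xk(\cdot,x)$. With the Stein kernel $K_0(x,y)=\langle\xi(x),\xi(y)\rangle$,
$$\mathrm{KSD}^2(P_0,P)=P^2(K_0).$$
We need only the following properties.

**Assumption 1 (general Stein kernel).** The function $K_0$ is symmetric and measurable, $0<\|K_0\|_{L^2(P_0^2)}<\infty$, and $P_0(K_0(x,\cdot))=0$ for $P_0$-almost every $x$.

The kernel may depend on $d$, $n$ and $P_0$. Centered MMD kernels and population-level spectrally regularized kernels are included.

The U-statistic $U_n=\binom n2^{-1}\sum_{i<j}K_0(X_i,X_j)$ is unbiased for $\mathrm{KSD}^2$. The estimator $\sqrt{\max(U_n,0)}$ has risk at most a constant times
$$\big(\|K_0\|_{L^2(P^2)}/n\big)^{1/2}.\tag{1}$$
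This is the minimax scale over laws for which the norm is at most a fixed multiple of its value at $P_0$ (Gogolashvili, 2026).

Under $P_0$, the variance of $U_n$ is $v_n=2\|K_0\|_{L^2(P_0^2)}^2/(n(n-1))$. By Chebyshev's inequality, the test that rejects when
$$U_n>\sqrt{v_n/\alpha}\tag{2}$$
has level $\alpha$.

## 4 MINIMAX TESTING

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of laws $P=e^{-V}dx$ on $\mathbb R^d$ such that $\nabla V$ is $\kappa$-Lipschitz and $P$ satisfies $\mathrm{LSI}(\kappa)$. The potential $V$ need not be convex. Consider the hypotheses
$$H_0:P=P_0,\qquad H_1:P\in\mathcal P_\kappa,\ \ \mathrm{TV}(P,P_0)\ge\varepsilon .$$
The **minimax sample complexity** $n^*_\kappa(P_0,\varepsilon)$ is the least $n$ for which some test has both worst-case error probabilities at most $1/10$.

## 5 RESULTS

### 5.1 KSD Tests

**Theorem 1 (exponential lower bound for every KSD).** There are universal constants $\kappa_0,c,d_0>0$ such that the following holds for $d\ge d_0$. Let $P_0=\mathcal N(0,I_d)$, let $K_0$ satisfy Assumption 1, and put
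$$\mathcal A=\{P\in\mathcal P_{\kappa_0}:\mathrm{TV}(P,P_0)\ge1-e^{-cd}\}.$$

(i) If $K_0\in L^2(P^2)$ for all $P\in\mathcal A$, then some $P\in\mathcal A$ satisfies
$$\mathrm{KSD}^2(P_0,P)\le e^{-cd}\big(\|K_0\|_{L^2(P_0^2)}+\|K_0\|_{L^2(P^2)}\big).$$

(ii) For every $\alpha\in(0,1)$ and $2\le n\le e^{cd}$, the test (2) has power at most $\alpha+e^{-cd}$ against some $P\in\mathcal A$.

Part (i) says that the KSD lies below the error scale (1), taken at $P_0$ or at $P$, unless $n$ is exponential in $d$. Both parts follow from a statement that involves no kernel. For an orthogonal matrix $O$, let $P_O$ be the law of $OX$ when $X\sim P$.

**Proposition 1 (hidden alternatives).** For $d\ge d_0$, there are $P\in\mathcal A$ and a random orthogonal matrix $O$ such that $\mathrm{TV}(\mathbb E P_O^4,P_0^4)\le e^{-cd}$. Moreover, $P$ is within total variation $e^{-cd}$ of a law that has the same moments as $P_0$ up to order $cd$.

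### 5.2 General Tests

**Theorem 2 (subexponential upper bound).** For every $\kappa\ge1$ there is $C=C(\kappa)$ such that the following hold for all $d\ge2$ and $\varepsilon\in(0,1)$.

(i) The set $\{P\in\mathcal P_\kappa:|\mathbb E_PX|^2\le100\kappa d\}$ can be covered by $\exp(d^{C\sqrt d/\varepsilon})$ total variation balls of radius $\varepsilon$.

(ii) If $n\ge d^{C\sqrt d/\varepsilon}$, some estimator $\hat P$ satisfies $P^n(\mathrm{TV}(\hat P,P)\le\varepsilon)\ge0.9$ for every $P\in\mathcal P_\kappa$.

(iii) $n^*_\kappa(P_0,\varepsilon)\le d^{C\sqrt d/\varepsilon}$ for every $P_0\in\mathcal P_\kappa$.

**Theorem 3 (matching lower bound).** For every $\kappa>1$ there are $c,d_0>0$ such that
$$n^*_\kappa\big(\mathcal N(0,I_d),\varepsilon\big)\ge d^{c\sqrt d/\varepsilon}\qquad\text{whenever }d\ge d_0\text{ and }d^{-1/4}\le\varepsilon\le1/4 .$$

**Remark 1.**

(i) In this range of $\varepsilon$, GoF testing, two-sample testing and density estimation over $\mathcal P_\kappa$ all have worst-case sample complexity $d^{\Theta(\sqrt d/\varepsilon)}$. Indeed, each of these problems reduces to the next.

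(ii) Theorem 2 concerns samples only. Its estimator is not computationally efficient, and our $C(\kappa)$ is exponential in a power of $\kappa$.

(iii) In Theorem 1 the kernel is chosen before the data are seen. Part (ii) concerns the threshold (2), whereas part (i) does not depend on any calibration.

## 6 PROOF SKETCHES

### 6.1 Proof Sketch for Theorem 1

**Matching the moments.** A random polynomial of degree five embeds a ball of dimension proportional to $d$ into a space of much larger dimension. The image of a Gaussian measure has almost Gaussian moments. A bounded polynomial weight makes them exact up to order $cd$. We then add a little noise and rotate at random. Correcting moments by a polynomial and then rotating is an idea of Diakonikolas et al. (2017). Chen, Li and Li (2022) gave other hard instances that are Gaussian pushforwards.

**Entering the class.** Far from the embedded manifold, the score of this law need not have a bounded Lipschitz constant. Retaining the latent variable as extra coordinates restores smoothness, but exposes the manifold. We therefore retain it far from the manifold, and gradually exchange it for independent noise close to the manifold. The exchange is bi-Lipschitz, so the LSI survives. The variable that we finally integrate out has a strongly log-concave conditional law everywhere, so smoothness survives too.

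### 6.2 Proof Sketch for Theorem 2

We encode $P$ by describing a run of the proximal sampler (Lee et al., 2021) that converges to $P$.

**Controlling one step.** Let $Q$ be the current law. For a small constant $h$, define
$$S_Q(v)^2=\int_0^h\mathbb E\,\big|\mathbb E[v(X)\mid X+\sqrt\tau Z]\big|^2\,d\tau,\tag{3}$$
where $X\sim Q$ and $Z\sim\mathcal N(0,I)$ are independent. A step taken with a wrong potential $\tilde V$ still contracts $\mathrm{KL}(Q\|P)$, up to an error $2S_Q(\nabla V-\nabla\tilde V)^2$. So the score is needed only in a seminorm of negative order. This is in the spirit of the HSI inequality of Ledoux et al. (2015).

**Counting the possible steps.** Frequencies above $m$ contribute $O(d/m^2)$ to (3). By hypercontractivity, those below $m$ have effective dimension $d^{O(m)}$; compare Milman (2018). We take $m\asymp\sqrt d/\varepsilon$.

**Restarting.** Without convexity, the LSI constant of $Q$ may grow geometrically along the run. We prove an approximate triangle inequality for KL on $\mathcal P_\kappa$. It lets us restart from a member of the class after a bounded number of steps.

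### 6.3 Proof Sketch for Theorem 3

We use the mixture method (Ingster and Suslina, 2003). The potential is perturbed by a Gaussian field whose features have degree at least $c\sqrt d/\varepsilon$. Lasry–Lions regularization makes the perturbation globally smooth while changing it only on an exponentially small set.

## A PROOFS

Constants are universal in Appendices A.1 and A.2. They may depend on $\kappa$ in Appendices A.3 and A.4.

### A.1 Proof of Proposition 1

Let $d$ be large. Take $d=d_1+d_2$ and $F,w,\pi,\ell$ from Lemma B.1, and take $G$ from Lemma B.2. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Step 1: Construction.** We choose four constants in the following order.

- $M_0=3+2\,\mathrm{Lip}(G)(1+\mathrm{Lip}(F))$, computed with the universal bounds on these Lipschitz constants.
- $\eta>0$ is small.
- $M$ is so large that there is a smooth $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ on $[0,M_0]$, $\omega=0$ on $[M,\infty)$ and $s|\omega'(s)|+s^2|\omega''(s)|\le\eta$. A slowly varying function of $\log s$ has these properties.
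- $\sigma>0$ is small.

Let $\chi=\zeta(|\cdot|^2/L^2)$. The constant $L$ is so large that $\chi=1$ on the ball of radius $\sup|F|+1$ and $\sup|\nabla\chi|\cdot\max(\sup|F|,2)\le1/2$.

For $(u,b,x)\in\mathbb R^{d_1}\times\mathbb R^{d_1}\times\mathbb R^{d_2}$, define
$$\theta=\frac\pi2\,\zeta\Big(\frac{|x-F(G(x))|^2}{M_0^2\sigma^2}\Big)\,\omega\big(|(u,b)|\big),$$
$$r=u\cos\theta-b\sin\theta,\qquad \xi=u\sin\theta+b\cos\theta,$$
$$a=\sigma r+\chi(\sigma r)G(x),\qquad z=\frac{x-\chi(x)F(a)}{\sigma}.$$
Put
$$H(r,x)=\frac{|a|^2+|z|^2}{2}-\frac{\log w(a)}{d},\qquad \mathcal E(u,b,x)=\frac{|\xi|^2}{2}+H(r,x).$$
Let $J$ have density proportional to $e^{-d\mathcal E}$. Define $P$ as the law of $\sqrt d\,\big(u,\,x/\sqrt{1+\sigma^2}\big)$ under $J$.

**Step 2: $P$ satisfies an LSI.** The map $\Psi:(u,b,x)\mapsto(a,\xi,z)$ is a composition of three maps.

The first is $(u,b)\mapsto(r,\xi)$ at fixed $x$. It rotates each centered sphere, so it preserves volume. Its inverse is the rotation by $-\theta$.

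The other two are $r\mapsto a$ at fixed $x$, and $x\mapsto z$ at fixed $a$. Up to scaling, each is the identity plus a $1/2$-Lipschitz map whose derivative has rank at most one.

All three are therefore bijections with $C$-Lipschitz inverses, jointly in all variables. Moreover,
$$|\det D\Psi|=\sigma^{d_1-d_2}\big(1+\langle\nabla\chi(\sigma r),G(x)\rangle\big)\big(1-\langle\nabla\chi(x),F(a)\rangle\big).\tag{4}$$
Both brackets and $w$ take values in $[1/2,3/2]$. Hence the image $\Psi_\#J$ has a density with respect to $\mathcal N(0,I/d)$ that lies between $1/27$ and $27$. By Theorem C.1, $\Psi_\#J$ and $J$ satisfy $\mathrm{LSI}(C/d)$, and $P$ satisfies $\mathrm{LSI}(C)$.

**Step 3: $P$ has a Lipschitz score.** When $(r,x)$ lies outside a ball of radius $C$, we have $a=\sigma r$ and $z=x/\sigma$. When $(u,b,x)$ lies outside such a ball, we have $\theta=0$. All the maps involved, and $\log w$, have bounded first and second derivatives. The chain rule thus gives $\|\nabla^2\mathcal E\|\le C$ everywhere.

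We claim that also
$$\nabla_b^2\mathcal E\succeq cI\quad\text{everywhere.}\tag{5}$$
In the proof of (5), constants do not depend on $\eta$, $M$ or $\sigma$. Fix $x$ and write $y=(u,b)$. If $|x-F(G(x))|>2M_0\sigma$ or $|y|>M$, then $\theta$ vanishes locally and $\nabla_b^2\mathcal E=I$.

In the remaining case $|r|\le M$. For small $\sigma$, both cutoffs $\chi$ equal $1$, and
$$a=G(x)+\sigma r,\qquad |a|\le3,\qquad |z|\le2M_0+C|r| .$$
Consequently $|\nabla_rH|\le C(M_0+|r|)$. By (9), once $\sigma M$ is small,
$$\nabla_r^2H=\sigma^2I+DF(a)^\top DF(a)-\sigma\langle z,D^2F(a)\rangle-\frac{\sigma^2}{d}\nabla^2\log w(a)\succeq cI .$$

Consider the map $\Gamma:y\mapsto(r,\xi)$. Its derivative is within $C\eta$ of an orthogonal matrix. Its second derivative vanishes for $|y|<M_0$ and has norm at most $C\eta/|y|$ otherwise. The chain rule now gives
$$\nabla_y^2\mathcal E\succeq\big(c(1-C\eta)^2-C\eta\big)I .$$
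This proves (5) for small $\eta$.

The marginal potential of $(u,x)$ has Hessian
$$d\,\mathbb E\big[\nabla^2_{(u,x)}\mathcal E\mid u,x\big]-d^2\,\mathrm{Cov}\big(\nabla_{(u,x)}\mathcal E\mid u,x\big).$$
By (5), the conditional law of $b$ has Poincaré constant at most $C/d$. Since $\nabla\mathcal E$ is $C$-Lipschitz, the covariance has operator norm at most $C/d$. The Hessian therefore has norm at most $Cd$. After rescaling by $\sqrt d$, we obtain $P\in\mathcal P_{\kappa_0}$ for a universal $\kappa_0$.

**Step 4: Identifying $P$.** Let $\Lambda$ be the law of $(a,\xi,z)$ with density proportional to $w(a)$ with respect to $\mathcal N(0,I/d)$. The event
$$\mathcal G=\{|a|\le1,\ |\xi|\le1,\ |z|\le2\}$$
has probability at least $1-e^{-cd}$ under both $\Lambda$ and $\Psi_\#J$.

On $\mathcal G$, inverting $\Psi$ gives $x=F(a)+\sigma z$ and $r=(a-G(x))/\sigma$. Because $G(F(a))=a$, we have $|(r,\xi)|\le M_0$ and $|x-F(G(x))|\le M_0\sigma$. Thus $\theta=\pi/2$ and $u=\xi$. Also, (4) is constant on $\mathcal G$, so $\Lambda$ and $\Psi_\#J$ have the same conditional law given $\mathcal G$.

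It follows that $\mathrm{TV}(P,P^*)\le e^{-cd}$, where
$$P^*=\mathcal N(0,I_{d_1})\otimes\mathrm{Law}\Big(\frac{Y+\sigma Z}{\sqrt{1+\sigma^2}}\Big).$$
Here $Y=\sqrt d\,F(A)$ with $A\sim w\pi$, and $Z\sim\mathcal N(0,I_{d_2})$ is independent of $A$. By Lemma B.1, $P^*$ has the moments of $P_0$ up to order $\ell$.

With probability at least $1-e^{-cd}$, the point $F(A)+\sigma Z/\sqrt d$ lies within $2\sigma$ of $F(\{|a|\le1\})$. This neighborhood is covered by $(C/\sigma)^{d_1}$ balls of radius $3\sigma$. Each ball has measure at most $(C\sigma)^{d_2}$ under $\mathcal N(0,(1+\sigma^2)I/d)$. Here $C$ does not depend on $\sigma$, and $d_2\ge3d_1$. For small $\sigma$ the total measure is at most $e^{-d}$. Hence $P\in\mathcal A$.

**Step 5: Four samples.** Let $O$ act as a Haar orthogonal matrix on the last $d_2$ coordinates. It suffices to prove the total variation bound for $P^*$.

A rotation-invariant law of four vectors is determined by the law of their Gram matrix. We therefore compare the laws of the Gram matrix $\Sigma$ of $(Y_i+\sigma Z_i)_{i\le4}$ in two cases: the $Y_i$ are independent copies of $Y$, or they are independent standard Gaussians.

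Let $\Sigma_Y$ be the Gram matrix of the $Y_i$. For a symmetric $4\times4$ matrix $\Theta$, Gaussian integration gives
$$\mathbb E\big[e^{i\,\mathrm{tr}(\Theta\Sigma)}\mid Y_{1:4}\big]=\det(I-2i\sigma^2\Theta)^{-d_2/2}\,e^{\beta},\qquad \beta=i\,\mathrm{tr}\big(\Theta(I-2i\sigma^2\Theta)^{-1}\Sigma_Y\big).$$
Diagonalizing $\Theta$ shows that $\mathrm{Re}\,\beta\le0$ and $|\beta|\le|\Theta|\sum_i|Y_i|^2$. It also shows that the determinant factor has modulus at most $(1+4\sigma^4|\Theta|^2)^{-d_2/4}$. So for any constant $\delta>0$, the modulus of either characteristic function has integral at most $e^{-cd}$ over $\{|\Theta|>\delta\}$.

For $|\Theta|\le\delta$, expand $e^\beta$ to order $j-1$, where $j=\lfloor\ell/2\rfloor$. The Taylor polynomial has the same expectation in both cases. In either case the remainder has expected modulus at most
$$\mathbb E|\beta|^j/j!\le(C\delta d)^j/j!\le e^{-j},$$
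provided that $\delta$ is small.

By Fourier inversion in $\mathbb R^{10}$, the two densities of $\Sigma$ differ uniformly by at most $e^{-cd}$. Both laws give mass at least $1-e^{-cd}$ to $\{|\Sigma|\le Cd\}$, a set of volume at most $Cd^{10}$. Their total variation distance is thus at most $e^{-cd}$. ∎

### A.2 Proof of Theorem 1

Normalize $\|K_0\|_{L^2(P_0^2)}=1$. Let $\eta=e^{-cd}$ be the bound in Proposition 1, and note that every $P_O$ belongs to $\mathcal A$. We decrease $c$ at the end of the proof.

**Part (i).** Put $B=\eta^{-1/4}$ and $\varphi=K_0\mathbf 1\{|K_0|\le B\}$. Since $P_0^2(K_0)=0$, we have $|P_0^2(\varphi)|\le1/B$. Proposition 1 gives
$$\mathbb E\big(P_O^2(\varphi)-P_0^2(\varphi)\big)^2\le8\eta B^2,\qquad \mathbb E\,P_O^2(|K_0|>B)\le B^{-2}+\eta .$$
By Markov's inequality, there is an $O$ for which both random quantities are at most three times these bounds. For this $O$, the Cauchy–Schwarz inequality yields
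$$P_O^2(K_0)\le6\eta^{1/4}+\sqrt6\,\eta^{1/4}\|K_0\|_{L^2(P_O^2)} .$$

**Part (ii).** Let $t=\eta^{-1/8}$ and $n\le t$. Call a point $x$ bad if $P_0(K_0(x,\cdot)^2)>tn$. Call a pair bad if $|K_0(x,y)|>tn$. Under $P_0$, these events have probabilities at most $1/(tn)$ and $1/(tn)^2$.

Let $\tilde K$ equal $K_0$ when neither point nor the pair is bad, and $0$ otherwise. Let $\tilde U_n$ be its U-statistic. By Proposition 1 and a union bound, $U_n\ne\tilde U_n$ has probability at most $C/t$ under $\mathbb EP_O^n$.

By degeneracy, the integral of $K_0$ over pairs of good points equals its integral over pairs of bad points. Hence $|P_0^2(\tilde K)|\le2/(tn)$. For a good point $x$, degeneracy and Cauchy–Schwarz give
$$P_0(\tilde K(x,\cdot))^2\le P_0(K_0(x,\cdot)^2)\Big(\frac1{tn}+P_0\big(|K_0(x,\cdot)|>tn\big)\Big).$$
The right side integrates over the good points to at most $2/(tn)$. The variance formula for U-statistics then gives
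$$\mathbb E_{P_0^n}\tilde U_n^2\le\frac4{t^2n^2}+\frac8{tn^2}+v_n\le v_n(1+6/t).$$

Each term of $\tilde U_n^2$ involves at most four samples and is bounded by $(tn)^2$. Replacing $P_0^n$ by $\mathbb EP_O^n$ therefore adds at most $2\eta(tn)^2\le v_n/t$. By Chebyshev's inequality, the power of (2), averaged over $O$, is at most $\alpha+C/t$. ∎

### A.3 Proof of Theorem 2

Mollification approximates $V$ uniformly and preserves the Lipschitz bound on $\nabla V$. By Theorem C.1 and after doubling $\kappa$, it suffices to cover
$$\mathcal P=\{P\in\mathcal P_\kappa:\ V\in C^\infty,\ |\mathbb E_PX|^2\le100\kappa d\}.$$
For $P\in\mathcal P$, the Poincaré inequality and $P(\nabla V)=0$ give
$$\mathbb E_P|X|^2\le Cd,\qquad|\nabla V(x)|\le C(|x|+\sqrt d).\tag{6}$$

Set $\lambda=100\kappa$ and $h=1/\lambda$. Let $Q^y$ be the conditional law of $X\sim Q$ given $X+\sqrt hZ=y$. For $P\in\mathcal P$, every $P^y$ is $(\lambda/2)$-strongly log-concave.

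Call $Q=e^{-U}dx$ an **$A$-reference** if $U$ is smooth, $\nabla^2U\preceq2\lambda I$, and $Q$ satisfies $\mathrm{LSI}(A)$. Such a law has $Q(|\nabla U|^2)<\infty$. Indeed, for a compactly supported cutoff $\chi$,
$$Q(\chi^2|\nabla U|^2)=Q(\chi^2\Delta U+2\chi\langle\nabla\chi,\nabla U\rangle),$$
and the last term can be absorbed into the left side.

For a reference $Q$ and $P\in\mathcal P$, the chain rule and Theorem C.2(ii) give
$$\Delta(Q\|P):=\int\mathrm{KL}(Q^y\|P^y)\,Q_h(dy)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_h\|P_h)\ge2\vartheta\,\mathrm{KL}(Q\|P),\tag{7}$$
where $\vartheta=h/(2(\kappa+h))$.

We also use the seminorms $N_\mu$ of Lemma B.3. Independent Gaussian observations of precisions $\lambda$ and $t$ amount to one observation of precision $\lambda+t$. The substitution $\tau=1/(\lambda+t)$ in (3) therefore gives
$$S_Q(v)^2=\int N_{Q^y}(v)^2\,Q_h(dy).\tag{8}$$

**Step 1: One step with a wrong potential.** Let $Q$ be an $A$-reference with $A\ge1$. Let $P,\tilde P\in\mathcal P$ and $v=\nabla V-\nabla\tilde V$. Put $Q^+=\int\tilde P^y\,Q_h(dy)$. We show that $Q^+$ is a $5A$-reference and that
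$$\mathrm{KL}(Q^+\|P)\le(1-\vartheta)\,\mathrm{KL}(Q\|P)+2S_Q(v)^2 .$$

The potential of $Q^+$ is $\tilde V+\lambda|x|^2/2$ minus a log-Laplace transform. That transform is finite almost everywhere and convex, so it is finite and smooth everywhere. This gives the Hessian bound.

For the LSI, take $f>0$. Put $g(y)=\tilde P^y(f)$ and $\mu=f\tilde P^y/g(y)$. Then $\nabla\log g(y)$ is $\lambda$ times the difference between the means of $\mu$ and $\tilde P^y$. The transport inequality and the LSI for $\tilde P^y$ imply
$$|\nabla g|^2/g\le4\tilde P^y(|\nabla f|^2/f).$$
Now use the decomposition
$$\mathrm{Ent}_{Q^+}(f)=\int\mathrm{Ent}_{\tilde P^y}(f)\,Q_h(dy)+\mathrm{Ent}_{Q_h}(g).$$
It yields the LSI constant $2h+4(A+h)\le5A$.

For the KL bound, the two parts of Lemma B.3 give
$$1.39\sqrt{\mathrm{KL}(\tilde P^y\|P^y)}\le N_{\tilde P^y}(v)\le N_{P^y}(v)+0.08\sqrt{\mathrm{KL}(\tilde P^y\|P^y)} .$$
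Rearranging and applying part (i) again,
$$\sqrt{\mathrm{KL}(\tilde P^y\|P^y)}\le N_{P^y}(v)\le N_{Q^y}(v)+0.08\sqrt{\mathrm{KL}(Q^y\|P^y)} .$$
By data processing, the chain rule and (8),
$$\mathrm{KL}(Q^+\|P)\le\mathrm{KL}(Q_h\|P_h)+\int\mathrm{KL}(\tilde P^y\|P^y)\,Q_h(dy)\le\mathrm{KL}(Q_h\|P_h)+2S_Q(v)^2+\tfrac12\Delta(Q\|P).$$
The claim follows from (7).

**Step 2: An approximate triangle inequality.** There is $C_1=C_1(\kappa)\ge1$ with the following property. If $Q$ is a reference and $P,P'\in\mathcal P$ satisfy $\mathrm{KL}(Q\|P)\le K$ and $\mathrm{KL}(Q\|P')\le K$, then $\mathrm{KL}(P\|P')\le C_1K$.

To see this, write
$$v=\nabla V-\nabla V'=(\nabla U-\nabla V')-(\nabla U-\nabla V).$$
Lemma B.3(ii), (7) and (8) give $S_Q(v)\le3\sqrt K$. Let $\phi(y)=N_{P^y}(v)$. Lemma B.3(i) then gives $\|\phi\|_{L^2(Q_h)}\le4\sqrt K$.

The LSI for $P^y$ gives $\mathrm{KL}(P^{y'}\|P^y)\le\lambda|y-y'|^2$. By Lemma B.3(i), $\phi$ is therefore $\sqrt\lambda$-Lipschitz. Since $W_2(Q_h,P_h)\le W_2(Q,P)\le\sqrt{2\kappa K}$, we obtain $\|\phi\|_{L^2(P_h)}\le C\sqrt K$.

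Finally, Lemma B.3(ii) gives $\mathrm{KL}(P^y\|P'^y)\le\phi(y)^2$. Hence $\Delta(P\|P')\le CK$, and (7) completes the step.

**Step 3: The covering.** A *cell of radius $K$* is a nonempty set $\mathcal C\subset\mathcal P$ together with a reference $Q$ such that $\mathrm{KL}(Q\|P)\le K$ for all $P\in\mathcal C$. By (6) and the LSI, $\mathcal P$ itself is a cell of radius $Cd$, with the $\kappa$-reference $\mathcal N(0,I)$.

Fix $\delta\in(0,1)$. To *refine* a cell, intersect it with the parts given by Lemma B.4. In each nonempty part choose one $\tilde P$, and take the corresponding $Q^+$ as the new reference. By Step 1, the new cells have radius $(1-\vartheta)K+2\delta^2$.

Choose $j_0=j_0(\kappa)$ with $C_1(1-\vartheta)^{j_0}\le1/2$. An *epoch* consists of $j_0$ refinements, after which each reference is replaced by a member of its own cell. By Step 2, an epoch changes the radius from $K$ to at most
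$$K/2+2C_1\delta^2/\vartheta .$$

Every epoch starts from $\kappa$-references, so every reference that occurs has LSI constant at most $5^{j_0}\kappa$. All radii are at most $Cd$. By the transport inequality and (6), every reference thus has second moment at most $Cd$. Lemma B.4 therefore applies throughout, with a constant depending only on $\kappa$.

After $C\log(d/\delta)$ epochs, the radius is at most $C\delta^2$. The logarithm of the number of cells is then at most
$$C\log(d/\delta)\,d^{C\sqrt d/\delta}\le d^{C'\sqrt d/\delta}.$$
Take $\delta=c\varepsilon$ and apply Pinsker's inequality. This proves (i).

**Step 4: Estimation and testing.** By the Poincaré and Markov inequalities, $|X_1-\mathbb E_PX|^2\le100\kappa d$ with probability at least $0.99$. Translate an $\varepsilon/6$-cover from (i) by $X_1$, and apply Theorem C.6 to the remaining samples. This proves (ii).

For (iii), estimate $P$ to accuracy $\varepsilon/3$ and reject when $\mathrm{TV}(\hat P,P_0)>\varepsilon/2$. ∎

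### A.4 Proof of Theorem 3

Let $P_0=\mathcal N(0,I_d)$ and let $d$ be large. Choose $b\in(0,1/8]$ with $1/(1-b)\le\kappa$. For a small $c_1=c_1(b)$, put
$$a=4\varepsilon,\qquad m=\lfloor c_1\sqrt d/\varepsilon\rfloor,\qquad s=2m/d .$$
Define
$$\Phi(x)=e^{-s|x|^2/2}\Big(\frac{s^{j/2}x^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge m},\qquad R(x,y)=\langle\Phi(x),\Phi(y)\rangle .$$
The map $\Phi$ is an orthogonal projection of the feature map of $e^{-s|x-y|^2/2}$. Hence $|\Phi|\le1$ and $\|D^j\Phi\|\le Cs^{j/2}$ for $j\le3$.

We have $|R(x,y)|\le|s\langle x,y\rangle|^m/m!$ and $m\le d^{3/4}$. Therefore
$$\rho:=P_0^2(|R|)\le(8e^2m/d)^{m/2}\le d^{-m/9}.$$
Also, $|\Phi(x)|^2$ is the probability that a Poisson variable of mean $s|x|^2$ is at least $m$. Hence $P_0(|\Phi|)\to1$.

Let $W$ be an isonormal Gaussian process, and let $f=aW(\Phi)-a^2|\Phi|^2/2$.

**Controlling the curvature.** Call $x$ *good* if
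$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac b4|y-x|^2\quad\text{for all }y .$$
Fix $x$, and write $y=x+tu/\sqrt s$ with $t>0$ and $|u|=1$. Put
$$\psi(t,u)=t^{-2}\big(\Phi(y)-\Phi(x)-D\Phi(x)(y-x)\big).$$
Taylor's formula shows that $|\psi|\le C\min(1,1/t)$ and that $\psi$ has local Lipschitz constant $C(1+t)$. For $\eta<1$, the range of $\psi$ is thus covered by $(C/\eta)^{5d}$ balls of radius $\eta$.

By Theorem C.3(iii), $\sup|W(\psi)|\le C\sqrt d$ with probability at least $1-e^{-d}$. Moreover $as\sqrt d\le8c_1$, and the deterministic part of $f$ has Hessian $O(s)$. For small $c_1$, each fixed $x$ is therefore good with probability at least $1-e^{-d}$.

If $0$ is good, then $|f(y)|\le b|y|^2/4$, and we let $\tilde f$ be the regularization in Theorem C.5. It has a $b$-Lipschitz gradient, obeys the same quadratic bound, and equals $f$ at every good point. If $0$ is not good, let $\tilde f=0$. In both cases, the law $P_f$ with density $p_f\propto e^{\tilde f}$ with respect to $P_0$ belongs to $\mathcal P_\kappa$.

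Cauchy–Schwarz gives
$$\mathbb E\|e^{\tilde f}-e^f\|_{L^1(P_0)}\le\sqrt{2e^{-d}}\,\big((1-b)^{-d/4}+\sqrt e\big).$$
The variable $P_0(e^f)$ has mean $1$ and variance $P_0^2(e^{a^2R}-1)\le2\rho$. Consequently,
$$\delta:=\mathbb E\|p_f-e^f\|_{L^1(P_0)}\le d^{-m/20}.$$

**Controlling the distance.** For a standard normal $Z$ and $t\in[0,1]$,
$$\tfrac12\mathbb E|e^{tZ-t^2/2}-1|=\Pr(|Z|\le t/2)\ge0.35\,t .$$
So $\frac12P_0(|e^f-1|)$ has mean at least $1.3\varepsilon$. By Theorem C.3(iv), its variance is at most $C\rho$. Hence $\mathrm{TV}(P_f,P_0)\ge\varepsilon$ with probability $1-o(1)$.

**Controlling the mixture.** Compare $P_f^n$ with the $n$-fold product of $\min(p_f,e^f)P_0$. For every event $\mathcal R$, this gives
$$\mathbb EP_f^n(\mathcal R)\le\int_{\mathcal R}\exp\Big(a^2\sum_{i<j}R(x_i,x_j)\Big)\,dP_0^n+n\delta .$$
Apply this first to two samples. Under the mixture, the probability that some pair has $|R(x_i,x_j)|>1/(10n^2)$ is at most $n^2(10en^2\rho+2\delta)$. This is $o(1)$ for $n\le d^{m/100}$.

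Outside that event, the exponential is at most $e^{1/20}$. Every rejection region therefore satisfies
$$\mathbb EP_f^n(\mathcal R)\le P_0^n(\mathcal R)+0.06+o(1).$$
The two error probabilities cannot both be at most $1/10$. ∎

## B AUXILIARY RESULTS

Lemmas B.1 and B.2 are used for Proposition 1, and their constants are universal. Lemmas B.3 and B.4 are used for Theorem 2 and follow the notation of Appendix A.3.

**Lemma B.1 (an embedding with Gaussian moments).** There are $\alpha_0,\beta_0\in(0,1/4)$ such that the following holds for large $d$. Put $d_1=\lfloor\alpha_0d\rfloor$, $d_2=d-d_1$ and $\ell=\lfloor\beta_0d\rfloor$. Let $\pi$ be $\mathcal N(0,I_{d_1}/d)$ conditioned on the unit ball. Then there are smooth maps $F:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $w:\mathbb R^{d_1}\to[1/2,3/2]$ with these properties.

(i) $F(a)=0$ for $|a|\ge5$, $\|D^jF\|\le C$ for $0\le j\le3$, and
$$|F(a)-F(a')|\ge c|a-a'|\qquad\text{for }|a|,|a'|\le4.\tag{9}$$

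(ii) $\|D^jw\|\le C$ for $j\le2$, and $w\pi$ is a probability measure.

(iii) If $A\sim w\pi$, then $\sqrt d\,F(A)$ has the moments of $\mathcal N(0,I_{d_2})$ up to order $\ell$.

*Proof.* **The embedding.** For $b=a\sqrt{d/d_1}$, let
$$\iota(a)=\frac{(2b,\ |b|^2-1)}{|b|^2+1}.$$
This inverse stereographic projection takes values in the unit sphere of $\mathbb R^{d_1+1}$. On $\{|a|\le5\}$ it is bi-Lipschitz and has bounded derivatives up to order three, with constants depending only on $\alpha_0$.

Let $\mathbf W$ be a standard Gaussian matrix with $d_2$ rows. Define $F(a)=d^{-1/2}\mathbf W\iota(a)^{\otimes5}$ for $|a|\le4$, and cut this function off smoothly between radii $4$ and $5$. By Theorem C.3(ii), the derivative bounds hold with probability at least $0.9$.

For unit vectors $u,u'$,
$$|u^{\otimes5}-u'^{\otimes5}|^2=2(1-\langle u,u'\rangle^5)\ge|u-u'|^2/2 .$$
By telescoping and Theorem C.3(ii), the set of normalized differences $u^{\otimes5}-u'^{\otimes5}$ has Gaussian width at most $C\sqrt{d_1+1}$, with $C$ independent of $\alpha_0$. Fix $\alpha_0$ so that this width is at most $\sqrt d/2$. Theorem C.3(i) then gives (9) with probability $1-o(1)$.

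**Approximate moments.** Let $A,A'\sim\pi$ be independent, and put $q=\langle\iota(A),\iota(A')\rangle$. With $b,b'$ as above,
$$|q|\le\big|\langle b/|b|,\,b'/|b'|\rangle\big|+2\big||b|-1\big| .$$
Both terms are sub-Gaussian at scale $C/\sqrt d$. Hence $\mathbb E|q|^j\le(Cj/d)^{j/2}$ for $j\ge1$.

In the notation of Theorem C.4, let $\gamma=\mathcal N(0,I_{d_2})$ and set
$$M_j=\frac1{j!}\,\mathbb E_\pi\,\mathrm{He}_j\big(\sqrt d\,F(A)\big),\qquad g=\sum_{j=1}^{2\ell}I_j(M_j).$$
Then
$$\mathbb E_\pi\,\psi\big(\sqrt d\,F(A)\big)=\gamma\big((1+g)\psi\big)\qquad\text{whenever }\deg\psi\le2\ell .\tag{10}$$
Given $A$ and $A'$, the vectors $\sqrt d\,F(A)$ and $\sqrt d\,F(A')$ are standard Gaussian with correlation $q^5$. For $j\le2\ell$, it follows that
$$\mathbb E_{\mathbf W}|j!\,M_j|^2\le(2d)^j(Cj/d)^{5j/2}.$$

For polynomials, define $\|\sum_jI_j(S_j)\|_R=\sum_jR^j|S_j|$. Take $R=4(C_F+\sqrt2)\sqrt d$, where $C_F$ is the constant bounding $|F|$ in (i). Then
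$$\mathbb E_{\mathbf W}\|g\|_{eR}\le\sum_{j=1}^{2\ell}\big(C(j/d)^{1/4}\big)^j .$$
For small $\beta_0$, the terms are at most $2^{-j}$, and the sum tends to zero by dominated convergence. We fix a matrix $\mathbf W$ for which (i) holds and $\|g\|_{eR}\le1/3$.

**Exact moments.** For $l\le\ell\le R^2$, the product formula gives
$$\|I_j(S)I_l(S')\|_R\le R^{j+l}|S||S'|\sum_{r\ge0}\frac{(jl/R^2)^r}{r!}\le(eR)^jR^l|S||S'| .$$
Let $\Pi$ be the Hermite projection onto degrees at most $\ell$. On polynomials of degree at most $\ell$, the map $\varphi\mapsto\Pi(g\varphi)$ therefore has norm at most $1/3$ for $\|\cdot\|_R$. A Neumann series solves
$$\varphi+\Pi(g\varphi)=1,\qquad\|\varphi-1\|_R\le1/2 .$$

Put $w=\varphi(\sqrt d\,F)$. For $\deg\psi\le\ell$, equation (10) gives
$$\mathbb E_{w\pi}\,\psi(\sqrt d\,F)=\gamma\big((1+g)\varphi\psi\big)=\gamma(\psi).$$
This proves (iii) and shows that $w\pi$ has mass one.

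Finally, let $|y|\le C_F\sqrt d$ and $j\le\ell$. Then $|\mathrm{He}_j(y)|\le\mathbb E|y+iZ|^j\le(R/4)^j$. For $r\le2$, the $r$-th derivative of $I_j(S)$ at $y$ has norm at most $j^r(R/4)^{j-r}|S|$. Thus $|\varphi-1|\le1/2$ and $\|D^r\varphi\|\le CR^{-r}$ on this ball. The bounds on $w$ follow by the chain rule. ∎

**Lemma B.2 (a smooth left inverse).** There is a smooth $G:\mathbb R^{d_2}\to\mathbb R^{d_1}$, supported in a centered ball of radius $C$, such that $|G|\le2$, $\|DG\|+\|D^2G\|\le C$, and $G(F(a))=a$ for $|a|\le1$.

*Proof.* For a small constant $\rho$, let
$$\Omega=\{x:|x-F(a_0)|<\rho\text{ for some }|a_0|<3\}.$$
Fix $x\in\Omega$ and such an $a_0$. By (9), every minimizer of $\frac12|x-F(a)|^2$ over $\{|a|\le4\}$ lies within $C\rho$ of $a_0$. On that ball the Hessian satisfies
$$DF^\top DF-\langle x-F,D^2F\rangle\succeq cI .$$
The minimizer $p(x)$ is therefore unique and interior.

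Apply the implicit function theorem to $DF(p)^\top(x-F(p))=0$. It shows that $p$ is smooth on $\Omega$, and differentiating the equation twice bounds its first two derivatives by $C$. With $\zeta$ as in Appendix A.1, set
$$G(x)=p(x)\,\zeta(|p(x)|^2)\,\zeta\big(4|x-F(p(x))|^2/\rho^2\big).$$
This function has compact support in $\Omega$. Its extension by zero has all the stated properties. ∎

For the next lemma, let $\mu$ have a finite second moment. Let $X\sim\mu$ and $z_t=tX+B_t$, where $B$ is an independent Brownian motion. The posterior given $z_t=z$ is
$$\mu_{t,z}\propto e^{\langle z,x\rangle-t|x|^2/2}\mu .$$
This is the stochastic localization process of Eldan (2013). For a vector field $v$, define
$$N_\mu(v)^2=\int_0^\infty\frac{\mathbb E|\mu_{t,z_t}(v)|^2}{(\lambda+t)^2}\,dt .$$

**Lemma B.3 (KL as a seminorm of the score).** Let $P=e^{-V}dx\in\mathcal P$ and $\nu=P^y$. Let $D=\mathrm{KL}(\mu\|\nu)<\infty$.

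(i) If $v$ is $2\kappa$-Lipschitz, then $|N_\mu(v)-N_\nu(v)|\le0.08\sqrt D$.

(ii) If $\mu=Q^y$ for a reference $Q=e^{-U}dx$, then
$$1.39\sqrt D\le N_\mu(\nabla U-\nabla V)\le1.44\sqrt D .$$

In (ii), the condition $D<\infty$ is automatic by the LSI for $\nu$.

*Proof.* Let $v$ be $L$-Lipschitz, and generate $z_t$ from $\mu$. The law $\nu_{t,z}$ is $(\lambda/2+t)$-strongly log-concave. The chain rule gives $\mathbb E\,\mathrm{KL}(\mu_{t,z_t}\|\nu_{t,z_t})\le D$. By the transport inequality,
$$\big(\mathbb E|\mu_{t,z_t}(v)-\nu_{t,z_t}(v)|^2\big)^{1/2}\le2L\sqrt{D/\lambda}.\tag{11}$$

The transport inequality and the LSI also give $W_2(\nu_{t,z},\nu_{t,z'})\le|z-z'|/(\lambda/2+t)$. Couple $X$ optimally with $X'\sim\nu$, and put $z_t'=tX'+B_t$. Then
$$\big(\mathbb E|\nu_{t,z_t}(v)-\nu_{t,z_t'}(v)|^2\big)^{1/2}\le L\,W_2(\mu,\nu)\le2L\sqrt{D/\lambda}.$$
Since $\int_0^\infty(\lambda+t)^{-2}dt=1/\lambda$, the triangle inequality gives $|N_\mu(v)-N_\nu(v)|\le4L\sqrt D/\lambda$. This proves (i).

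For (ii), let $m_t$ and $m_t'$ be the means of $\mu_{t,z_t}$ and $\nu_{t,z_t}$. Each posterior integrates the gradient of its own potential to zero. Subtracting these two identities gives
$$(\lambda+t)(m_t-m_t')=\mu_{t,z_t}(\nabla V-\nabla U)+(\nu_{t,z_t}-\mu_{t,z_t})(\nabla V).$$
By Theorem C.2(i), $\int_0^\infty\mathbb E|m_t-m_t'|^2dt=2D$. Applying (11) to $\nabla V$, we obtain
$$\big|\sqrt{2D}-N_\mu(\nabla U-\nabla V)\big|\le2\kappa\sqrt D/\lambda=0.02\sqrt D .\qquad∎$$

**Lemma B.4 (few scores at negative order).** Let $Q$ be an $A$-reference with $\mathbb E_Q|X|^2\le C_0d$, and let $\delta\in(0,1)$. Then $\mathcal P$ can be partitioned into at most $\exp(d^{C\sqrt d/\delta})$ parts so that
$$S_Q(\nabla V-\nabla\tilde V)\le\delta$$
whenever $P$ and $\tilde P$ lie in the same part. Here $C$ depends only on $\kappa$, $A$ and $C_0$.

*Proof.* Let $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$ be the self-adjoint Langevin generator on $L^2(Q)$. Let $\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,m]$, where $m=8\kappa\sqrt d/\delta$. Let $T_\tau:L^2(Q)\to L^2(Q_\tau)$ be conditional expectation given $X+\sqrt\tau Z$. These operators act on vector fields coordinatewise, and
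$$S_Q(v)^2=\int_0^h\|T_\tau v\|^2d\tau .$$

**High frequencies.** For $\psi\in C_c^\infty$, put $\varphi=T_\tau^*\psi=\psi*\gamma_\tau$. Gaussian integration by parts and Bessel's inequality give
$$\|\nabla\varphi\|^2_{L^2(Q)}\le\tau^{-1}\|\psi\|^2_{L^2(Q_\tau)},\qquad Q(|\nabla^2\varphi|^2)\le2\tau^{-2}\|\psi\|^2_{L^2(Q_\tau)} .$$
The integrated Bochner identity and $\nabla^2U\preceq2\lambda I$ give
$$\|\mathcal L\varphi\|^2\le Q(|\nabla^2\varphi|^2)+2\lambda\,Q(|\nabla\varphi|^2).$$
This inequality holds first on $C_c^\infty$. It extends to the Schwartz function $\varphi$ by cutoffs and the closedness of $\mathcal L$. Hence $\|\mathcal LT_\tau^*\|\le2/\tau$ for $\tau\le h$. By duality,
$$\|T_\tau(1-\Pi)\|\le\min\{1,\,2/(m\tau)\}.$$
The square of this bound has integral $4/m$ over $\tau>0$. For $v=\nabla V-\nabla\tilde V$, we conclude that
$$S_Q((1-\Pi)v)^2\le\frac4m\|(1-\Pi)v\|^2\le\frac4{m^2}Q(|\nabla v|^2)\le\frac{16\kappa^2d}{m^2}=\frac{\delta^2}4 .\tag{12}$$

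**Low frequencies.** Put $p=2d+2$, and let $p'$ be its conjugate exponent. Hypercontractivity gives $\|\varphi\|_p\le(p-1)^{Am/2}\|\varphi\|_2$ on the range of $\Pi$.

Let $q_\tau$ be the density of $Q_\tau$. Then $T_\tau\varphi(y)=Q(k_y\varphi)$, where $k_y(x)=\gamma_\tau(y-x)/q_\tau(y)$. Since $Q(k_y)=1$, we have $\|k_y\|_{p'}\le\|k_y\|_\infty^{1/p}$. Parseval's identity and Hölder's inequality yield
$$\|T_\tau\Pi\|_{\mathrm{HS}}^2\le(p-1)^{Am}\,\mathbb E\Big[\big(\gamma_\tau(0)/q_\tau(Y)\big)^{1/(d+1)}\Big],\qquad Y\sim Q_\tau .$$

Let $r$ be the product Cauchy density, so that $r(y)^{-1/d}\le4(1+|y|^2)$. Since $\mathbb E[r(Y)/q_\tau(Y)]=1$, Hölder's inequality gives, for $\tau\le1$,
$$\mathbb E\,q_\tau(Y)^{-1/(d+1)}\le\big(\mathbb E\,r(Y)^{-1/d}\big)^{d/(d+1)}\le Cd .$$
On vector fields we therefore have
$$\|T_\tau\Pi\|_{\mathrm{HS}}^2\le Cd^2\,\tau^{-1/2}(2d+1)^{Am}.\tag{13}$$

**The partition.** By (6), every $\nabla V$ lies in the ball of radius $B=C\sqrt d\ge1$ in $L^2(Q)$. Put $\tau_0=\delta^2/(32B^2)$. By (13), the contraction $T_{\tau_0}\Pi$ has at most $d^{C\sqrt d/\delta}$ singular values above $\delta/(12B)$.

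A volume argument in the span of the corresponding singular vectors splits the image of the ball into at most $\exp(d^{C\sqrt d/\delta})$ sets of diameter $\delta/3$. Partition $\mathcal P$ according to which set contains $T_{\tau_0}\Pi\nabla V$.

The norm $\|T_\tau v\|$ is nonincreasing in $\tau$. Within a part, therefore,
$$S_Q(\Pi v)^2\le4B^2\tau_0+h\delta^2/9\le\delta^2/4 .$$
Together with (12), this proves the lemma. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (functional inequalities; Bakry et al., 2014).** An $a$-strongly log-concave law satisfies $\mathrm{LSI}(1/a)$. If $P$ satisfies $\mathrm{LSI}(A)$, then the following hold.

(i) The Poincaré inequality $\mathrm{Var}_Pf\le A\,P(|\nabla f|^2)$ and the transport inequality $W_2^2(Q,P)\le2A\,\mathrm{KL}(Q\|P)$ hold.

(ii) The Langevin semigroup of $P$ at time $t$ is a contraction from $L^2(P)$ to $L^{1+\exp(2t/A)}(P)$.

(iii) An $L$-Lipschitz image of $P$ satisfies $\mathrm{LSI}(L^2A)$, and $P_\tau$ satisfies $\mathrm{LSI}(A+\tau)$.

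(iv) A probability measure $fP$ satisfies $\mathrm{LSI}(A\sup f/\inf f)$.

**Theorem C.2 (the Gaussian channel).**

(i) (Verdú, 2010.) Let $\mu,\nu$ have finite second moments, and let $\mathrm{KL}(\mu\|\nu)<\infty$. Generate $z_t$ from $\mu$, and let $m_t,m_t'$ be the posterior means under the priors $\mu,\nu$. Then $\mathrm{KL}(\mu\|\nu)=\frac12\int_0^\infty\mathbb E|m_t-m_t'|^2dt$.

(ii) (Chen, Chewi, Salim and Wibisono, 2022, forward step.) If $P$ satisfies $\mathrm{LSI}(A)$, then $\mathrm{KL}(Q_h\|P_h)\le\frac A{A+h}\mathrm{KL}(Q\|P)$.

**Theorem C.3 (Gaussian estimates; Gordon, 1988; Janson, 1997; Vershynin, 2018).**

(i) Let $\mathbf W$ be a standard Gaussian matrix with $N$ rows, and let $S$ be a set of unit vectors of Gaussian width $w_S$. Then $\inf_{v\in S}|\mathbf Wv|\ge\sqrt{N-1}-w_S-t$ with probability at least $1-e^{-t^2/2}$.

(ii) A standard Gaussian tensor of order at most six, with all sides at most $N$, has expected multilinear operator norm at most $C\sqrt N$.

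(iii) Let $S$ be a subset of a Hilbert space with covering numbers $\mathsf N(\eta)$, and let $D=\sup_{v\in S}|v|$. For an isonormal process $W$ and $t\ge1$,
$$\sup_S|W|\le C\int_0^D\sqrt{\log\mathsf N(\eta)}\,d\eta+CDt$$
with probability at least $1-e^{-t^2}$.

(iv) If two jointly Gaussian variables have correlation $\rho$, then square-integrable functions of them have correlation at most $|\rho|$ in absolute value.

**Theorem C.4 (Hermite tensors; Janson, 1997).** Let $Z\sim\gamma=\mathcal N(0,I_N)$ and $\mathrm{He}_j(y)=\mathbb E(y+iZ)^{\otimes j}$. For a symmetric $j$-tensor $S$, let $I_j(S)=\langle S,\mathrm{He}_j\rangle$. Then
$$\gamma\big(I_j(S)I_l(S')\big)=\delta_{jl}\,j!\,\langle S,S'\rangle,\qquad I_j(S)I_l(S')=\sum_{r=0}^{\min(j,l)}r!\binom jr\binom lr I_{j+l-2r}(S\,\tilde\otimes_r S').$$
The symmetrized contraction satisfies $|S\,\tilde\otimes_rS'|\le|S||S'|$. If $Y,Y'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho I$, then
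$$\mathbb E\langle\mathrm{He}_j(Y),\mathrm{He}_j(Y')\rangle=\rho^jN(N+1)\cdots(N+j-1).$$

**Theorem C.5 (regularization; Lasry and Lions, 1986; Bernard, 2010).** Define
$$\mathsf I_tf(x)=\inf_y\Big\{f(y)+\frac{|x-y|^2}{2t}\Big\},\qquad \mathsf S_tf=-\mathsf I_t(-f).$$
Let $t=1/b$ and $\tilde f=\mathsf S_t\mathsf I_{2t}\mathsf S_tf$. Suppose that $q_-\le f\le q_+$ for quadratic polynomials with $\nabla^2q_\pm=\pm(b/2)I$. Then $q_-\le\tilde f\le q_+$, and $\nabla\tilde f$ is $b$-Lipschitz.

**Theorem C.6 (minimum distance estimation; Devroye and Lugosi, 2001).** Given $N\ge2$ laws $Q_1,\dots,Q_N$ with densities and $n$ samples from a law $P$ with a density, some estimator satisfies
$$\mathrm{TV}(\hat P,P)\le3\min_j\mathrm{TV}(Q_j,P)+C\sqrt{\log N/n}$$
with probability at least $0.99$.
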